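# Optimal Round Complexity for Partitioning Integer Keys in Parallel Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based sorting algorithms begin by finding splitters that divide $N$ keys evenly among $p$ processors. Yang, Harsh and Solomonik showed that comparison-based algorithms that communicate $O(p)$ keys per round need $\Theta(\log^* p)$ rounds for this task. We ask whether this remains true when the keys are distinct $w$-bit integers, and show that it does not. We consider randomized algorithms that communicate by all-reduce summation, and we do not charge for local computation. For fixed $\epsilon>0$, three all-reduce steps with $O(p)$ words in total give a $(1+\epsilon)$-balanced partition with high probability. Two steps suffice with $O(p\log\log p)$ words. For every $\epsilon\le 1$, down to exact splitting, and every $w\ge\log N+2$, we prove that the optimal number of steps with $O(p)$ words each is $\Theta(1+\log(1/\epsilon)/\log w)$. The algorithm attaining this bound uses polynomial local time. The lower bound allows arbitrary messages and constrains only the bucket sizes, leaving the ranks of the splitters free.

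## 1 Introduction

### 1.1 Background

A distributed sorting algorithm can move each key just once if it first finds $p-1$ splitters that cut the sorted order into nearly equal buckets. Sample sort [7] takes them from a sample of $\Theta(p\log p)$ keys. Histogram sort with sampling (HSS) [13] uses fewer keys by alternating two collective operations. It gathers a sample, and then sums local histograms to rank that sample.

Yang, Harsh and Solomonik [20] determined the limits of this approach for constant imbalance. With $O(p)$ samples per round, $\Theta(\log^* p)$ rounds are necessary and sufficient, and a single round requires $\Omega(p\log p)$ samples. For imbalance $1+\epsilon$, their algorithm takes $O(\log^* p+\log(1/\epsilon))$ rounds.

Their lower bounds treat a key as an object that is either sent whole or not sent. But keys are usually bit strings, and the reduction that adds histograms can add any other vectors of the same length. Does partitioning still take $\log^* p$ rounds when the same collectives may carry partial information about keys?

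### 1.2 Our contribution

We show that the $\log^* p$ term disappears and the $\log(1/\epsilon)$ term shrinks by a factor of $\log w$, and that the resulting bound is tight. Table 1 states the results. A *step* is one all-reduce, so a sample-histogram round takes two steps.

| Source | Keys | Imbalance | Steps | Words |
|---|---|---|---|---|
| [2, 13, 20], one round | comparisons | constant | 2 | $\Theta(p\log p)$ |
| [20] | comparisons | constant | $\Theta(\log^* p)$ | $O(p)$ |
| [20] | comparisons | $1+\epsilon$ | $O(\log^* p+\log\frac1\epsilon)$ | $O(p)$ per step |
| Theorem 7 | $w$ bits | fixed $1+\epsilon$ | 2 | $O\big(p\log(2+\frac{\log^2p}{w})\big)$ |
| Theorem 9 | $w$ bits | fixed $1+\epsilon$ | 3 | $O(p)$ |
| Corollary 14 | $w\ge\log N+2$ bits | $1+\epsilon$ | $\Theta\big(1+\frac{\log(1/\epsilon)}{\log w}\big)$ | $O(p)$ per step |

*Table 1: Randomized partitioning. In the last row, $p/(2N)\le\epsilon\le1$.*

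The $\log^* p$ rounds arise because $O(p)$ samples miss a constant fraction of the target intervals. Our algorithms draw a larger sample and send only hashes of its prefixes. This reduces the missed fraction to $1/\mathrm{poly}(w)$, which is small enough to repair at once. The two- and three-step algorithms decode their messages by exhaustive search, and their splitters need not be input keys. The algorithm for general $\epsilon$ (Theorem 4) uses polynomial local time and outputs input keys. It also takes $O(1)$ steps for fixed $\epsilon$.

The difficulty in the lower bound is that a balanced partition need not contain any prescribed quantile. The algorithm could try to place its splitters at whichever ranks are easy to find. We show that, after rounding, it has only $2^{\delta p}$ choices of ranks for a small constant $\delta$. On our input distribution, each choice succeeds with probability $2^{-\Omega(p)}$.

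### 1.3 Related work

The closest results are those of [13, 20] above. The original Histogram sort [15] does use the numeric values of keys, but it bisects the key range and can take about $w$ rounds. Bingmann, Sanders and Schimek [3] use prefix fingerprints to reduce the data exchanged in distributed string sorting. Gupta, Singhal and Wu [12] showed that integer keys overcome comparison lower bounds for streaming quantiles. Their $O(1/\epsilon)$-word sketch processes keys sequentially and is not obtained by adding local messages. We know of no earlier partitioning algorithm that uses $o(\log^* p)$ all-reduces of $O(p)$ words.

Our algorithms combine several known ideas. Comparing keys through hashed pieces appears in signature sort [1] and in greater-than protocols [18]. Bracketing a target by two order statistics is due to Floyd and Rivest [6]. Searching a prefix tree with hashed counters comes from the Count-Min sketch [5], and Lemma 8 is a standard deterministic sketch [8, 19].

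Round lower bounds for one prescribed quantile were proved by Guha and McGregor [11] and by Chakrabarti, Cormode and McGregor [4]. Our trees adapt the reduction from pointer jumping in [4]. We analyze them with the density-restoring partition of Göös, Pitassi and Watson [10], which Mao, Yang and Zhang [16] applied to pointer chasing. Lemma 11 is a direct product statement of the kind proved in general by Jain, Pereszlényi and Yao [14]. The new parts of the lower bound are a distribution that is hard for every choice of ranks and the counting of those choices.

### 1.4 Problem Statement

Each of $p$ processors holds $n=N/p$ keys. The keys are distinct integers in $[0,2^w)$, so $w\ge\log N\ge\log p$. Logarithms are base 2. The *rank* $R(x)$ of an integer $x$ is the number of input keys smaller than $x$. A *partition* is a sequence of integers $0=s_0\le s_1\le\dots\le s_p=2^w$. We use the two notions of balance from [20].

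**Definition 1.** A partition is *$(1+\epsilon)$-balanced* if $R(s_{i+1})-R(s_i)\le(1+\epsilon)n$ for all $i$. It is *$(1+\epsilon)$-globally-balanced* if $R(s_i)\in[in,(i+\epsilon)n]$ for $1\le i<p$.

Global balance implies balance. We assume $1/(2n)\le\epsilon\le1$. The choice $\epsilon=1/(2n)$ is exact splitting.

### 1.5 Cost and Execution Model

A *word* has $w$ bits. In a *step*, every processor supplies a vector of words of an agreed length, and all processors receive the coordinatewise integer sum. Each coordinate of the sum fits in two words. The *volume* of the step is the size of one vector. Long integers are added by sending their base-$2^w$ digits.

Ranking $m$ public values is one step of volume $m$ words. Gathering $m$ keys is one step of volume $O(m)$ words (Lemma 5). As in [20], limiting the collective volume is essential, since unrestricted exchange of $p$ words per processor permits constant-round algorithms by other means [9].

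Processors share random bits, and local computation is free unless stated otherwise. We assume that $p$, and hence $w$, exceeds a sufficiently large constant. "With high probability" (w.h.p.) means with probability $1-O(1/p)$ on every input. An algorithm that would exceed its stated volume stops and fails.

## 2 Round Complexity Upper Bounds and Fast Algorithms

We first give the algorithm for general $\epsilon$, and then reduce the number of steps for fixed $\epsilon$. The following estimate bounds the number of splitters left for a final repair.

**Lemma 2.** *Let $x\ge3$. Among at most $p$ independent events, each of probability at most $x^{-3}$, fewer than $p/x$ occur with probability at least $1-1/p$.*

*Proof.* Let $k=\lceil p/x\rceil$. The probability that at least $k$ occur is at most $(epx^{-3}/k)^k\le x^{-k}\le 1/(xk)\le1/p$. ∎

### 2.1 Histogramming with Fingerprints

We allow $O(hp)$ words per step for an integer $h\ge1$, and put $B=hw$. Each splitter thus has $O(B)$ bits per step.

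The *target* of splitter $i$ is the key of rank $in$. The splitter is *determined* once a key published for it has rank in $[in,(i+\epsilon)n]$. Until then, its *bracket* is the set of keys strictly between the nearest keys published for it on the two sides of the target. On a side with no published key, the bracket extends to the end of the input. The bracket of an undetermined splitter has at least $\epsilon n$ keys. All published keys are ranked exactly, so the bracket size $m$ and the position $a\in\{1,\dots,m\}$ of the target in the bracket are public.

Set
$$T=\lceil B^{1/5}\rceil,\qquad b=\lceil\sqrt B\rceil,\qquad \eta=B^{-1/20},\qquad \theta=(a-\tfrac12)/m .$$
Pad the keys with leading zeros and view each as $b$ blocks of $b$ bits. A *phase* for one splitter consists of four steps, with fresh randomness.

1. Each key in the bracket picks each of $T$ slots independently with probability $1/m$. To every slot it picks, it adds a count of 1 and a $\lceil6\log B\rceil$-bit universal hash of each of its $b$ block prefixes. A slot with count 1 is *valid*. Let $t$ be the number of valid slots.
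2. For each pair of valid slots, find the first block at which their prefix hashes differ. The two owners publish that block, which decides the comparison. If no hashes differ, the keys are treated as equal. Sort the valid slots, using an arbitrary order if the comparisons are inconsistent.
3. Publish in full the keys at sorted positions $j^-=\lfloor(\theta-\eta)t\rfloor$ and $j^+=\lceil(\theta+\eta)t\rceil$, omitting positions outside $[1,t]$.
4. Rank these keys and update the bracket.

Fields are packed into long integers with $\lceil\log(B+1)\rceil$ spare bits each. No field overflows unless more than $B$ keys pick one slot, which has probability at most $1/B!$ per slot. The whole algorithm will use at most $pB^2$ slots, and $B\ge\log p$, so w.h.p. no overflow occurs. We therefore analyze the process as if the fields were unbounded.

**Lemma 3.** *A phase has volume $O(B)$ bits. With probability at least $1-B^{-4}$, it determines the splitter or reduces the bracket to at most $mB^{-1/40}$ keys.*

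*Proof.* The first two steps use $O(Tb\log B)$ and $O(T^2b)$ bits, both $O(B)$. The last two use $O(1)$ words.

Slots are valid independently with probability $(1-1/m)^{m-1}\ge1/e$. Hence $t\ge T/4$ except with probability $e^{-\Omega(T)}$. A hash collision between two distinct prefixes being compared has total probability at most $T^2bB^{-6}\le B^{-5}$. Without a collision, the slots are sorted correctly.

Given the set of valid slots, their keys are independent and uniform in the bracket. Write their positions as $\lceil m\xi_j\rceil$, with the $\xi_j$ independent and uniform in $(0,1)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], the order statistics satisfy $|\xi_{(j)}-j/t|\le\eta$ for all $j$, except with probability $2e^{-2t\eta^2}=e^{-\Omega(B^{1/10})}$. The three failure probabilities sum to at most $B^{-4}$.

Suppose none of these failures occurs. Let $\xi^-=\xi_{(j^-)}$, or $0$ if $j^-<1$. Let $\xi^+=\xi_{(j^+)}$, or $1$ if $j^+>t$. Since $1/t\le\eta$,
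$$\theta-3\eta\le\xi^-\le\theta\le\xi^+\le\theta+3\eta .$$
The target has position $\lceil m\theta\rceil$. Unless it is published, every position $x$ in the new bracket satisfies $((x-1)/m,x/m]\subseteq[\xi^-,\xi^+]$. There are at most $6\eta m\le mB^{-1/40}$ such positions. ∎

A failed phase still publishes only input keys with their exact ranks. It can delay a splitter, but it cannot make the bracket incorrect.

**Theorem 4.** *For every $\epsilon\in[1/(2n),1]$ and integer $h\ge1$, a $(1+\epsilon)$-globally-balanced partition can be found w.h.p. in*
$$O\Big(1+\frac{\log(1/\epsilon)}{\log(hw)}\Big)$$
*steps of $O(hp)$ words each. The splitters are input keys, and local computation is polynomial in $N$, $h$ and $w$.*

*Proof.* Begin with $p$ slots. Each input key picks each slot with probability $1/N$ and adds a count of 1 and its full value. Publish the keys of the valid slots for all splitters, and rank them. A fixed set of $\lceil2en\ln p\rceil$ keys is missed with probability at most $p^{-2}$. Applying this on both sides of each target shows that w.h.p. all brackets have at most $8nB$ keys.

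Let $K$ be the least integer with $8B\cdot B^{-K/40}<\epsilon$. Then $K$ successful phases determine a splitter. We have $K=O(1+\log(1/\epsilon)/\log B)$, and $K\le B$ because $1/\epsilon\le2^{B+1}$.

Run $K$ phases for all splitters in parallel. Given the initial sample, the splitters evolve independently, and each remains undetermined with probability at most $KB^{-4}\le B^{-3}$. By Lemma 2, w.h.p. fewer than $p/B$ remain.

Now run $K$ more phases. In each, every remaining splitter runs $B$ independent copies on its current bracket and uses all keys they publish. The volume is still $O(pB)$ bits per step. The probability that all copies fail, for some splitter in some phase, is at most $pKB^{-4B}\le1/p$. ∎

### 2.2 A Large Candidate List in One Step

For the rest of Section 2, fix $\epsilon\in(0,1]$ and let constants depend on it. Put
$$g=\lfloor\epsilon n/10\rfloor,\qquad \kappa=N/g .$$
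If $g<2$, then $N=O(p)$ and we gather the entire input. Otherwise $p\le\kappa=O(p)$.

A *run* is a set of keys that are consecutive in sorted order. An integer $x$ *cuts* a run $\Gamma$ if $\min\Gamma<x\le\max\Gamma$. A *sample at rate $\rho$* contains an independent $\mathrm{Poisson}(\rho)$ number of copies of each key. For a Poisson variable $X$ of mean $\mu$ we use the standard bounds
$$\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge2\mu]\le e^{-\mu/3},\qquad \Pr[|X-\mu|\ge a]\le2e^{-a^2/(2\mu+2a)} .$$

**Lemma 5.** *Suppose the processors together hold a multiset of at most $m$ items from a public set of size $M$. One step of volume $O\big(w+\log\binom{M+m}{m}\big)$ bits reveals the multiset.*

*Proof.* There are $K=\binom{M+m}{m}$ possible count vectors $z$. Take a prime $Q$ with $K^2<Q\le2K^2$. For uniform $a\in\mathbb Z_Q^M$, two distinct count vectors have the same value of $a\cdot z$ with probability $1/Q$. So some $a$ separates all of them, and the processors agree on the first such $a$. Each contributes its local value of $a\cdot z\bmod Q$. The sum determines the global count vector. ∎

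We will use that $\log\binom{M+m}{m}$ is both $O(m\log(2+M/m))$ and $O(M\log(2+m/M))$.

The next lemma achieves the miss probability of a sample with $\lambda J$ keys per run, while paying for only $O(\log\lambda)$ keys per run.

**Lemma 6.** *Let $J\le w$ be a positive integer, let $\lambda\ge32$, and suppose $\lambda J\ge\ln w$. One step of volume $O(p\log\lambda)$ words produces a public set $\mathcal C$ of integers. For each run $\Gamma$ of $g$ keys there is an event $E_\Gamma$, of probability at least $1-e^{-\lambda J}$, such that:*

- *the events of disjoint runs are independent;*
- *w.h.p., $|\mathcal C|=O(p\lambda w2^J)$ and $\mathcal C$ cuts every $\Gamma$ for which $E_\Gamma$ holds.*

*Proof.* Pad the keys with leading zeros to $d=\lceil w/J\rceil$ blocks of $J$ bits. Prefixes of $\ell$ blocks form depth $\ell$ of a $2^J$-ary tree. We identify each node with the interval of integers having that prefix.

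*The message.* Let $H=32J$, and draw independent samples $S_1,\dots,S_H$ at rate $\lambda/g$. Their total size is at most $2\kappa\lambda H$, except with probability $e^{-\kappa\lambda H/3}$. For each depth $\ell\ge1$ and each $j\le H$, take a row of $\lceil100\kappa\rceil$ counters and an independent random function from the nodes of depth $\ell$ to these counters. Each element of $S_j$ increments the counter of its depth-$\ell$ prefix in row $j$.

There are $\Theta(\kappa dH)=\Theta(pw)$ counters, with average value $O(\lambda)$. Lemma 5 reveals them in $O(pw\log\lambda)$ bits.

*The list.* A counter is *full* if its value is at least $\lambda/2$. A node *passes* if its counter is full in at least $H/2$ rows. Accept the root, and recursively accept every passing child of an accepted node. Let $\mathcal C$ consist of the left endpoints, within $[0,2^w)$, of all children of accepted nodes.

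*Its size.* At any one depth, at most $4\kappa H$ counters are full. The fractions of full counters in the $H$ rows therefore sum to at most $H/25$. Condition on the samples, on the hash values at smaller depths, and on the hash values of sampled prefixes at this depth. The other nodes at this depth then pass independently, each with probability at most
$$\frac{(H/25)^{H/2}}{(H/2)!}\le(2e/25)^{H/2}\le2^{-H}.$$

Suppose at most $4\kappa\lambda H$ nodes were accepted at the previous depth. The expected number of their unsampled children that pass is at most $4\kappa\lambda H\cdot2^{J-H}\le\kappa\lambda H$. By a Chernoff bound, this number is at most $2\kappa\lambda H$, except with probability $e^{-\kappa\lambda H/3}$. There are at most $2\kappa\lambda H$ sampled prefixes, so again at most $4\kappa\lambda H$ nodes are accepted.

The total failure probability is at most $(d+1)e^{-\kappa\lambda H/3}=O(1/p)$, since $\lambda J\ge\ln w$ and $\kappa\ge p$. Thus $|\mathcal C|\le4\kappa\lambda Hd2^J=O(p\lambda w2^J)$.

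*The runs it cuts.* Let $E_\Gamma$ be the event that at least $H/2$ of the samples contain at least $\lambda/2$ elements of $\Gamma$, counted with multiplicity. This event depends only on the sampling of keys in $\Gamma$. It fails with probability at most $2^He^{-\lambda H/16}\le e^{-\lambda J}$.

If $E_\Gamma$ holds, every node containing all of $\Gamma$ is accepted, because collisions only increase counters. Since $g\ge2$, the deepest such node has at least two children that meet $\Gamma$. The left endpoint of the child containing $\max\Gamma$ lies in $\mathcal C$ and cuts $\Gamma$. ∎

### 2.3 Two Steps

Once $\mathcal C$ is public, a sampled key can be described by its position among the candidates. We run sample sort on these short descriptions.

**Theorem 7.** *For fixed $\epsilon\in(0,1]$, a $(1+\epsilon)$-balanced partition can be found w.h.p. in two steps of total volume $O\big(p\log(2+\log^2p/w)\big)$ words. This is always $O(p\log\log p)$, and it is $O(p)$ when $w\ge\log^2p$.*

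*Proof.* In the first step, apply Lemma 6 with
$$J=\lceil w/\log p\rceil,\qquad \lambda=32+\ln(wp^2)/J=O(1+\log^2p/w).$$
Divide the sorted input into *full runs* of $g$ keys and one shorter remainder. By a union bound, w.h.p. $\mathcal C$ cuts every full run. The *cells* are the half-open intervals between consecutive elements of $\mathcal C\cup\{0,2^w\}$. Each cell meets at most two of the runs.

Draw a new sample $S$ at rate $\sigma/g$, where $\sigma$ is a sufficiently large multiple of $\epsilon^{-2}\ln p$. Put $\alpha=\epsilon/10$. W.h.p. each full run contains between $(1-\alpha)\sigma$ and $(1+\alpha)\sigma$ sampled elements, and the remainder contains at most $(1+\alpha)\sigma$. Each cell then contains at most $3\sigma$.

In the second step, use Lemma 5 to reveal the number of sampled elements in each cell. Since $|S|=O(p\log p)$ and $\lambda=O(w)$, this takes
$$O\big(p\log p\,(J+\log w)\big)=O(pw+p\log p\log w)$$
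bits. If $w\ge\log^{3/2}p$, this is $O(p)$ words. Otherwise it is $O(p\log\log p)$ words, and $\log\log p\le2\log(\log^2p/w)$. Both steps therefore have the claimed volume.

For $1\le i<p$, let $s_i$ be the least cell boundary with at least $i|S|/p$ sampled elements below it. Each bucket has at most $|S|/p+3\sigma$ sampled elements. A bucket with $z$ keys contains at least $z/g-2$ full runs, so
$$(1-\alpha)(z/g-2)\le(1+\alpha)(n/g+1)+3 .$$
This gives $z\le(1+\epsilon/4)n+7g\le(1+\epsilon)n$. ∎

### 2.4 Three Steps

To obtain volume $O(p)$ for every key length, we keep $\lambda$ constant and let the list miss a few targets. The list is too long to rank exactly. We rank it with a deterministic sketch, whose guaranteed error bound lets us recognize the unfinished splitters.

**Lemma 8.** *For a multiset of $m$ items in an ordered set of at most $w^2+1$ cells, there are $O(w^{2/3}\log w)$ counters that determine every prefix count within $O(mw^{-1/3}\log w)$. Each counter counts the items in a fixed subset of the cells.*

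*Proof.* Build a binary tree over the cells. It has $O(\log w)$ levels, each with at most $4w^2$ nodes. Take a prime $q$ with $w^{1/3}\le q\le2w^{1/3}$. Label the nodes of each level by distinct polynomials of degree at most 6 over $\mathbb F_q$.

For each level and each $(x,y)\in\mathbb F_q^2$, count the items whose node at that level has a label $f$ with $f(x)=y$. Estimate the count of node $f$ by the average of its $q$ counters $(x,f(x))$. Distinct labels agree at no more than 6 points, so the error is at most $6m/q$. Every prefix is a disjoint union of $O(\log w)$ nodes. ∎

**Theorem 9.** *For fixed $\epsilon\in(0,1]$, a $(1+\epsilon)$-globally-balanced partition can be found w.h.p. in three steps of total volume $O(p)$ words.*

*Proof.* For $1\le i<p$, let $\Gamma_i$ be the run of keys with ranks in $[in+4g,in+5g)$.

*Step 1.* Apply Lemma 6 with $\lambda=32$ and $J=\lceil\log w\rceil$, obtaining $O(pw^2)$ candidates. In the same step, gather a sample $S_0$ at rate $1/n$.

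The *anchors* are $0$, $2^w$, the keys of $S_0$, and every $w^2$-th candidate. W.h.p. there are $O(p)$ anchors. They divide the key range into half-open *segments*, each of which the candidates divide into at most $w^2+1$ cells. A run of $\lceil2n\ln p\rceil$ keys misses $S_0$ with probability at most $p^{-2}$. Tiling the input by such runs shows that w.h.p. every segment has $O(nw)$ keys. Call a segment *short* if it has at most $nw^{1/5}$ keys, and *long* otherwise.

*Step 2.* Locally draw a sample $S$ at rate $\rho=w^3/n$. For a run $\Gamma$ of $O(nw)$ keys, the inequality
$$\big|\,|S\cap\Gamma|/\rho-|\Gamma|\,\big|\le g/2 \tag{1}$$
fails with probability $e^{-\Omega(w^2)}$. There are at most $N^2\le4^w$ runs, so w.h.p. (1) holds for all such runs. In particular, every segment contains $O(w^4)$ elements of $S$.

Rank all anchors exactly. In the same step, sum the counters of Lemma 8 for the part of $S$ in each segment. Each counter needs $O(\log w)$ bits, so the volume is $O(p)$ words.

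The anchor ranks show which segments are short. In a short segment, the sketch error is $O(\rho nw^{1/5-1/3}\log w)\le\rho g$. Together with (1) and the rank of the left anchor, this estimates the rank of every candidate in that segment within $2g$.

Declare splitter $i$ determined if an anchor, or a candidate in a short segment, has estimated rank in $[in+2g,in+8g]$. The true rank of this value lies in $[in,in+10g]\subseteq[in,(i+\epsilon)n]$. Any anchor or short-segment candidate that cuts $\Gamma_i$ qualifies.

*Few splitters remain.* A segment that contains a value cutting $\Gamma_i$ either meets $\Gamma_i$ or contains no keys. So if splitter $i$ is undetermined, then $E_{\Gamma_i}$ failed or $\Gamma_i$ meets a long segment. By Lemma 2 with $x=w^6$, w.h.p. fewer than $p/w^6$ of the events $E_{\Gamma_i}$ fail.

To handle long segments, tile the sorted input with runs of $z=\lfloor nw^{1/5}/4\rfloor$ keys, ignoring the remainder. There are at most $p$ tiles. They miss $S_0$ independently, each with probability $e^{-z/n}\le w^{-18}$. By Lemma 2, w.h.p. fewer than $p/w^6$ tiles are missed.

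Consider a long segment with $y>4z$ keys. Only its first key can belong to $S_0$, so it contains at least $(y-1)/z-2\ge y/(3z)$ missed tiles. It meets at most $y/n+2\le2y/n$ of the runs $\Gamma_i$. This is at most $6z/n\le w$ runs per missed tile. In total, at most $2p/w^5$ splitters remain undetermined.

*Step 3.* If splitter $i$ is undetermined, no anchor cuts $\Gamma_i$. Hence $\Gamma_i$ lies in a single segment, which the anchor ranks identify. Gather all elements of $S$ in these segments. There are $O(w^4\cdot p/w^5)=O(p)$ of them.

By (1), the rank of each gathered key is now known within $g/2$, and each remaining $\Gamma_i$ contains a gathered key. Applying the same rule to the gathered keys determines all remaining splitters. Finally, sort the splitters, which can only reorder values of equal rank. ∎

## 3 Partitioning Round Complexity Lower Bound

We prove the lower bound in a stronger model. Split the processors into groups of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$, called Alice and Bob. Communication within a group is free. In each step, the groups simultaneously send each other a string of $W$ bits. At the end, Alice outputs the partition. An all-reduce of $hp$ words is simulated by exchanging partial sums, with $W=2hwp$.

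The argument has three parts.

- We build trees of keys in which locating a given rank requires following pointers held alternately by Alice and Bob.
- We show that too few steps give only an exponentially small chance of locating given ranks in many trees.
- We round the ranks of a balanced partition and take a union bound over all possible results.

### 3.1 The Input Distribution

Let $L\ge2$ and $u\ge4$ be integers. Put
$$b=4Lu,\qquad q=\lfloor n/b^L\rfloor,\qquad m_\ell=qb^{L-\ell}.$$
Assume $b^L\le n/2$. Then $q\ge2$ and $n/2\le m_0\le n$.

**Construction 10 (input distribution).** A *tree* has depth $L$. A node at depth $\ell$ occupies an interval of $2m_\ell$ integers and contains $m_\ell$ keys.

1. A leaf contains $q$ fixed keys.
2. The interval of an internal node $v$ at depth $\ell$ consists of a left margin of length $um_{\ell+1}$, the intervals of $b-u$ children numbered from 0, and a right margin of length $um_{\ell+1}$.
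3. The node $v$ has $um_{\ell+1}$ movable keys and an independent uniform *shift* $\sigma_v\in\{0,\dots,u-1\}$. Counting from 0, movable key $j$ takes position $j$ of the left margin if $j<\sigma_vm_{\ell+1}$, and position $j$ of the right margin otherwise.
4. The input has $P=\lfloor p/4\rfloor$ trees. Tree $j$, for $0\le j<P$, starts at global rank $4jn+a_j$. The *offsets* $a_j$ are independent and uniform in $\{0,\dots,3n-1\}$. Filler keys, each occupying one integer, take all other ranks.
5. Bob holds the movable keys at depths congruent to $L-1$ modulo 2, and Alice holds the other movable keys. The assignment is completed, independently of the shifts, so that each processor has $n$ keys.

The last item is possible because the trees contain at most $N/4$ keys. All keys lie in $[0,2N)$. Once the offsets are fixed, each player's input depends only on the shifts of that player's nodes.

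Write a position $y\in[0,m_0)$ within a tree as
$$y=\sum_{\ell=0}^{L-1}d_\ell\, m_{\ell+1}+y',\qquad 0\le d_\ell<b,\quad 0\le y'<q .$$
Call $y$ *regular* if $u\le d_\ell<b-u$ for all $\ell$ and $y'\ge q/2$. The number of regular positions is at least
$$m_0\Big(1-\frac1{2L}\Big)^L\cdot\frac13\ge\frac n{12}. \tag{2}$$
Whatever the shifts, the key at a regular position lies in a leaf. This leaf ends the path $v_0,\dots,v_L$ in which $v_0$ is the root and $v_{\ell+1}$ is child $d_\ell-\sigma_{v_\ell}$ of $v_\ell$.

### 3.2 Bound for Fixed Target Ranks

**Lemma 11.** *Fix the offsets, $k\ge1$ trees with one regular position in each, and all shifts in the other trees. Let $r=L-1$, and suppose $k,r\le W$ and $\sqrt u\ge52r^2W/k$. After any deterministic protocol of $r$ steps, the probability that Alice names all $k$ leaves containing these positions is at most $3\cdot2^{-k/4}$.*

*Proof.* We reveal information in $r$ stages. After each stage, the consistent shift assignments form a product set $X_A\times X_B$, on which the input is uniform. Some nodes are *exposed*, and their shifts are constant on this set. We keep each player's set *dense*: for every set $I$ of that player's unexposed nodes, each assignment to $I$ has probability at most $u^{-|I|/2}$. Initially no node is exposed.

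Density is restored by the following partition [10]. Given a set $X$, start with $Y=X$. Choose a maximal set $I$ of unexposed nodes, possibly empty, on which some assignment is shared by at least a fraction $u^{-|I|/2}$ of $Y$. Remove the elements with that assignment as one part, and expose $I$ in that part. Repeat until $Y$ is empty. By maximality, every part is dense.

At the start of stage $\ell$, the node $v_{\ell-1}$ of each of the $k$ paths is known. In this stage, each player reveals two things.

- First, the player reveals its message in step $\ell$. The owner of depth $\ell-1$ also reveals the $k$ shifts $\sigma_{v_{\ell-1}}$.
- Second, the player partitions its remaining set as above and reveals the part containing its input.

Each player's disclosures depend only on its own input and on earlier stages. The product structure is therefore preserved, and the nodes $v_\ell$ become known.

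*Few nodes are exposed.* For a player with set $X$ and $\nu$ unexposed nodes, let $\Delta=\nu\log u-\log|X|$. This quantity is nonnegative and starts at 0.

The first disclosure has at most $2^Wu^k$ possible values. Except with probability $2^{-3W}$, it increases $\Delta$ by at most $4W+k\log u$. In the second disclosure, except with probability $2^{-3W}$, the input is removed while $|Y|\ge2^{-3W}|X|$. In that case $\Delta$ increases by at most $3W-\frac12|I|\log u$.

Summing over the stages, each player exposes at most
$$\frac{2r(7W+k\log u)}{\log u}\le9rW$$
nodes. The total exceptional probability is at most $4r2^{-3W}\le2^{-k}$.

*Most paths avoid exposed nodes.* A tree *dies* at the first stage $\ell$ at whose end $v_\ell$ is exposed. Condition on the history before stage $\ell$ and on the input of the owner of depth $\ell$. This fixes the set $F_\ell$ of depth-$\ell$ nodes exposed by the end of the stage. The other player's input remains uniform on a dense set.

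For a living tree $j$, let $c_j$ be the number of children of its node $v_{\ell-1}$ that lie in $F_\ell$. The node $v_{\ell-1}$ is unexposed at the start of the stage, and at most $c_j$ values of its shift kill the tree. By density, all trees in a given set $Z$ of living trees die with probability at most $\prod_{j\in Z}c_j/\sqrt u$. Summing over $Z$, the number $D_\ell$ of deaths in this stage satisfies
$$\mathbb E\big[2^{D_\ell}\big]\le\prod_j\Big(1+\frac{c_j}{\sqrt u}\Big)\le e^{|F_\ell|/\sqrt u}.$$

Let $D'_\ell=D_\ell$ if $|F_\ell|\le9rW$, and $D'_\ell=0$ otherwise. Applying the conditional bound stage by stage gives
$$\mathbb E\big[2^{\sum_\ell D'_\ell}\big]\le e^{9r^2W/\sqrt u}\le e^{9k/52}\le2^{k/4}.$$
By Markov's inequality and the bound on exposed nodes, at least $k/2$ trees survive stage $r$, except with probability $2^{-k/4}+2^{-k}$.

*The last shifts remain unknown.* Condition on such a history and on Alice's input, which fixes her answer. In every surviving tree, $v_r$ is an unexposed node of Bob. At most one assignment to the shifts of these nodes makes the answer correct. By density, it has probability at most $u^{-k/4}$. Adding the three probabilities proves the lemma. ∎

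### 3.3 Bound for Balanced Partitions

Let $F=\lfloor2\epsilon N/q\rfloor$. A *profile* is an integer sequence $0=f_0\le f_1\le\dots\le f_p\le F$. There are $\binom{p+F}{p}$ profiles. Each one defines approximate ranks
$$y_i=i(1+\epsilon)n-f_iq/2 .$$
These satisfy $y_0=0$, $y_p\ge N$ and $y_{i+1}-y_i\le2n$.

For tree $j$, let $i(j)$ be the first index with $y_{i(j)}\ge(4j+1)n$. Then $y_{i(j)}<(4j+3)n$. Call the tree *hard* for the profile if the global rank $\lfloor y_{i(j)}\rfloor$ falls at a regular position of that tree.

**Lemma 12.** *For each fixed profile, at least $P/72$ trees are hard, except with probability $e^{-P/288}$ over the offsets. Moreover, for every $(1+\epsilon)$-balanced partition there is a profile such that, in each hard tree $j$, the splitter $s_{i(j)}$ lies in the interval of the leaf containing rank $\lfloor y_{i(j)}\rfloor$.*

*Proof.* The position in question is $\lfloor y_{i(j)}\rfloor-4jn-a_j$. Since $\lfloor y_{i(j)}\rfloor-4jn\in[n,3n)$, it takes each value in $[0,m_0)$ with probability $1/(3n)$. By (2), the trees are hard independently, each with probability at least $1/36$. A Chernoff bound gives the first claim.

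For a balanced partition, the slack $e_i=i(1+\epsilon)n-R(s_i)$ is nondecreasing, with $e_0=0$ and $e_p=\epsilon N$. So $f_i=\lfloor2e_i/q\rfloor$ is a profile, and
$$\lfloor y_i\rfloor-q/2<R(s_i)\le\lfloor y_i\rfloor .$$
A regular position has at least $q/2$ keys before it in its leaf. In a hard tree, that leaf therefore has a key smaller than $s_{i(j)}$ and a key at least $s_{i(j)}$. ∎

**Theorem 13.** *There is an absolute constant $c>0$ such that the following holds for large $p$. Let $B\ge w\ge\log N+1$ be integers and let $\epsilon\in[1/(2n),1]$. Suppose a randomized algorithm takes $r$ steps, in each of which Alice and Bob send each other $Bp$ bits. If it finds a $(1+\epsilon)$-balanced partition with probability greater than $2^{-cp}$ on every input, then*
$$r\ge\frac{\log(1/\epsilon)}{8\log B}-2 .$$

*Proof.* Let $c_0\le1/4$ be a small absolute constant, chosen below. Suppose the inequality fails. Then $B^{8(r+2)}<1/\epsilon$. Adding an idle step if $r=0$, we may assume $r\ge1$ and $B^{8(r+1)}<1/\epsilon$. Since $1/\epsilon\le2^B$, we also have $r\le B$.

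Use Construction 10 with
$$L=r+1,\qquad W=Bp,\qquad k=\lceil p/300\rceil,\qquad u=\lceil52r^2W/k\rceil^2 .$$
Then $b=O(r^5B^2)=O(B^7)$, so $b\le c_0B^8$ for large $p$. It follows that $\epsilon b^L\le c_0$. This gives $b^L\le n/2$, as the construction requires. It also gives $F\le4\epsilon b^Lp\le4c_0p$.

By averaging, it suffices to consider a deterministic algorithm on this distribution. Fix a profile. By Lemma 12, at least $P/72\ge k$ trees are hard, except with probability $e^{-P/288}$. Condition on such offsets and select the first $k$ hard trees. Their target positions and the indices $i(j)$ do not depend on the shifts. Alice can name the leaves whose intervals contain the splitters $s_{i(j)}$. By Lemma 11, all $k$ are the target leaves with probability at most $3\cdot2^{-k/4}$.

By the second part of Lemma 12, whenever the algorithm succeeds, its splitters lie in the target leaves of all hard trees for some profile. Its success probability is therefore at most
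$$\binom{p+F}{p}\Big(e^{-P/288}+3\cdot2^{-k/4}\Big).$$
The second factor is $2^{-\Omega(p)}$, with a constant independent of $c_0$. The first is $2^{O(c_0\log(1/c_0))p}$. For small enough $c_0$ and $c$, the product is at most $2^{-cp}$, a contradiction. ∎

**Corollary 14.** *Let $w\ge\log N+2$, $\epsilon\in[1/(2n),1]$ and $h\ge1$. With $O(hp)$ words per step, the number of steps needed to find a $(1+\epsilon)$-balanced partition with probability $2/3$ is*
$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\log(hw)}\Big).$$
*The same holds for globally-balanced partitions.*

*Proof.* Given Theorems 4 and 13, it remains to rule out zero steps. In that case the common output is independent of the input. Consider the four inputs consisting of the integers in $[jN,(j+1)N)$, for $0\le j\le3$. A 2-balanced partition needs at least $p/2-1$ splitters that cut the input. Any fixed partition is thus 2-balanced for at most two of the four. ∎

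## 4 Discussion and related work

**Exact splitting:** With $O(p)$ words per step and $\log N+2\le w=O(\log N)$, exact splitting takes $\Theta(1+\log(N/p)/\log\log N)$ steps. The bound from [20] for this case is $O(\log^*p+\log(N/p))$.

**General BSP algorithms:** Theorem 13 restricts only the traffic across one bisection. It therefore applies to bulk synchronous algorithms with arbitrary point-to-point messages. If each processor sends at most $h$ words per superstep, then $B=O(hw)$. For $w\ge\log N+1$, such algorithms need $\Omega(\log(1/\epsilon)/\log(hw))-2$ supersteps. Goodrich's lower bound [9] concerns sorting with $h=\Theta(N/p)$, whereas this one concerns the splitters alone.

**Practical relevance:** Our constants are large, and we make no claim of faster implementations. Decoding Lemma 5 efficiently at the same volume is the main obstacle to implementing Theorems 7 and 9.

**Fewer steps:** We have not shown that three steps are necessary for volume $O(p)$ when $w=\Theta(\log p)$. The optimal volumes for one and two steps remain open in that range.

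## 5 Conclusion

The $\log^* p$ round complexity of partitioning depends on the comparison model. For integer keys and fixed imbalance, three all-reduces with $O(p)$ words suffice with high probability, given free local computation. For general imbalance and $w\ge\log N+2$, the optimal number of $O(p)$-word all-reduces is $\Theta(1+\log(1/\epsilon)/\log w)$, under either notion of balance.

## References

[1] A. Andersson, T. Hagerup, S. Nilsson, R. Raman. Sorting in linear time? STOC 1995.

[2] M. Axtmann, T. Bingmann, P. Sanders, C. Schulz. Practical massively parallel sorting. SPAA 2015.

[3] T. Bingmann, P. Sanders, M. Schimek. Communication-efficient string sorting. arXiv:2001.08516, 2020.

[4] A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. STOC 2008.

[5] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.

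[6] R. Floyd, R. Rivest. Expected time bounds for selection. Commun. ACM, 1975.

[7] W. Frazer, A. McKellar. Samplesort: a sampling approach to minimal storage tree sorting. J. ACM, 1970.

[8] S. Ganguly, A. Majumder. CR-precis: a deterministic summary structure for update data streams. ESCAPE 2007.

[9] M. Goodrich. Communication-efficient parallel sorting. SIAM J. Comput., 1999.

[10] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[11] S. Guha, A. McGregor. Lower bounds for quantile estimation in random-order and multi-pass streaming. ICALP 2007.

[12] M. Gupta, M. Singhal, H. Wu. Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847, 2024.

[13] V. Harsh, L. Kale, E. Solomonik. Histogram sort with sampling. SPAA 2019.

[14] R. Jain, A. Pereszlényi, P. Yao. A direct product theorem for bounded-round public-coin randomized communication complexity. arXiv:1201.1666, 2012.

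[15] L. Kale, S. Krishnan. A comparison based parallel sorting algorithm. ICPP 1993.

[16] X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.

[18] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci., 1998.

[19] J. Nelson, H. L. Nguyen, D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. RANDOM 2012.

[20] W. Yang, V. Harsh, E. Solomonik. Optimal round and sample-size complexity for partitioning in parallel sorting. SPAA 2023. arXiv:2204.04599.
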